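# Corridor search: Near-optimal solution graphs of nearly linear size for forgiving problems of subexponential growth

Claude

*Autonomous unpublished manuscript*

**Abstract**

A heuristic search algorithm that returns a solution graph must generate every state in it. We study how small a near-optimal solution graph can be in stochastic shortest-path problems that are *forgiving*, meaning roughly that an agent can make up for a different outcome of an action at bounded cost. Let every action cost at least 1 and let $L$ be the optimal expected cost. Allow a fixed relative error and a fixed probability of leaving the solution graph.

If the number of states within $r$ steps of any state is subexponential in $r$, then $L^{1+o(1)}$ states suffice. Given a heuristic with bounded additive error, an algorithm called corridor search finds such a solution while generating only $L^{1+o(1)}$ states. The growth condition is sharp: every bounded-degree graph of exponential growth contains forgiving problems that need $2^{\Omega(L)}$ states when the error is small. For polynomial growth of degree $D\ge2$, error $\varepsilon$ and $L\ge\varepsilon^{-2}$, the worst case is $L(\varepsilon^{-2}+\log L)^{D-1}$ states, up to factors polylogarithmic in $1/\varepsilon$.

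*Keywords:* Heuristic search; Markov decision problems; Solution graphs; Partial policies

## 1. Introduction

State-space search relies on the fact that a solution can be far smaller than the space in which it lies. In a deterministic problem with unit costs, a solution of cost $L$ is a path of $L$ steps. When actions have uncertain outcomes, a solution is a graph that must provide for each outcome, and its cost no longer limits its size. A large solution graph defeats heuristic search even when the heuristic is perfect.

Hansen and Zilberstein [8] identified this obstacle when they introduced LAO\*. They asked how to recognize the problems in which a solution visits a small part of the state space, and suggested that overlap between the outcomes of different actions is a relevant factor. If each action occasionally behaves like any other, every policy visits every reachable state. For such problems they proposed looking for partial solutions, but left open how large a good partial solution must be.

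We answer this question for *forgiving* problems. In these, an agent who receives one outcome of an action can catch up, at bounded cost, with an imaginary agent who received another. The class includes navigation on undirected graphs with slip probability below 1/2, where overlap is complete. It also includes some problems in which nothing can be undone. The deciding property turns out to be the *growth* $V(r)$, the largest number of states within $r$ transitions of one state.

Throughout, actions cost at least 1 and $L$ is the optimal expected cost. We seek a partial solution that costs at most $(1+\varepsilon)L$ and is left with probability at most $\delta$. For forgiving problems with a fixed bound on the cost of catching up, we prove the following.

- If growth is subexponential and $\varepsilon,\delta$ are fixed, there is a solution with $L^{1+o(1)}$ states. With a heuristic of bounded additive error, it can be found by generating $L^{1+o(1)}$ states. For slippery mazes in the plane grid the bound is $O(L\log L)$, which is tight.
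- Every bounded-degree graph of exponential growth contains slippery mazes that need $2^{\Omega(L)}$ states, for a small fixed $\varepsilon$ and $\delta=1/2$.
- If $V(r)=O(r^D)$ for an integer $D\ge2$, $\delta\le1/2$ is fixed and $L\ge\varepsilon^{-2}$, the worst-case size is $L(\varepsilon^{-2}+\log L)^{D-1}$, up to factors polylogarithmic in $1/\varepsilon$.
- With bounded branching but arbitrary growth, small solutions can be recognized approximately. If a sufficiently accurate solution of size $N$ exists, and avoids any actions reserved for catching up, a polynomial-time algorithm finds one of size polynomial in $N$ and $L$. The degree depends on $\varepsilon$.

Two obvious constructions do not give these bounds. Discarding the unlikely states of an optimal policy can leave $L^{D-o(1)}$ states. Returning to a nominal path after every slip can increase the cost by a constant factor. Our construction lets the optimal policy run almost freely, with rare interventions made in anticipation of where it would otherwise drift.

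Section 2 gives background and reviews earlier work. Section 3 defines forgiving problems and presents corridor search. Section 4 extends it to arbitrary growth and to weaker heuristics. Section 5 proves the lower bounds and describes what the results do not cover.

## 2. Background

### 2.1. Stochastic shortest paths and partial solutions

We use the notation of [8]. There are finitely many states and actions. Action $a$ in state $i$ costs $c_i(a)$ and leads to $j$ with probability $p_{ij}(a)$. We call $j$ an *outcome* of the action if this probability is positive. Goal states are merged into one, whose only action is a self-loop of cost zero. All other actions cost at least 1, and some policy reaches the goal from every state with probability one.

Let $f^*$ be the optimal evaluation function, let $s$ be a nongoal start state, and let $L=f^*(s)$. A *strategy* may use history and randomization. Some deterministic stationary policy is optimal among all strategies [3].

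A *partial solution graph* contains $s$ and, for each of its nontip states, one action and all outcomes of that action. Its *size* is its number of states, including tips. Its *cost* is the expected cost of following it to a tip, plus the expected value of $f^*$ there. Its *exit probability* is the probability that this tip is not the goal. For $0<\varepsilon,\delta\le1$, an *$(\varepsilon,\delta)$-solution* has cost at most $(1+\varepsilon)L$ and exit probability at most $\delta$.

Let $V(r)$ be the largest number of states reachable from one state in at most $r$ transitions. A family of problems has *subexponential growth* if $\ln V(r)=o(r)$ uniformly over the family. A heuristic $h$ has *error at most $\kappa$* if $f^*-\kappa\le h\le f^*$ and $h$ is zero at the goal.

We use the Azuma–Hoeffding inequality in the following form [14]. If each $Z_t$, given the past, has mean at most zero and lies in an interval of length $b$, then for $u\ge0$,

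$$\Pr(Z_1+\dots+Z_n\ge u)\le\exp\bigl(-2u^2/(nb^2)\bigr).\tag{1}$$

### 2.2. Earlier work on small solutions

Dean et al. [6] plan within an envelope of states that is enlarged as time permits. Labeled RTDP [4] and CG-iLAO\* [19] reduce the work of finding a complete solution. Bounded RTDP [15] certifies the quality of a partial one. Křetínský and Meggendorfer [11] study *cores*, which are sets that no policy is likely to leave, and prove that minimizing their size is NP-complete. To our knowledge, none of this work bounds the size of a near-optimal solution by a nearly linear function of its cost. For deterministic tree search, linear bounds under bounded heuristic error go back to Pohl [18].

Other work connects landmarks by local controllers [9,10]. As Steccanella et al. [20] point out, a shortest path through landmarks is meaningful when each landmark can be reached with certainty. We do not require this. Arief et al. [1] give conditions under which Dijkstra's algorithm, with weights derived from $f^*$, returns an optimal policy. They do not bound the number of states it visits.

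Several of our tools are borrowed. Lemma 1 is an exponential-moment form of Marton's sequential coupling [13], applied to a chain conditioned by Doob's transform. Etesami et al. [7] use the related idea of forcing an event by a few online changes. The connection between subexponential growth and vanishing entropy rate is due to Avez [2]. Tracking a nominal system is the basis of tube-based control [12], and our lag function resembles the metrics of path coupling [5] and coarse curvature [16].

## 3. Corridor search

Corridor search first plans for an imaginary agent who can occasionally overrule chance. It then solves the real problem in a narrow corridor around that agent's route.

*Forgiving problems.* In each state we designate a set of *regular* actions that contains an optimal action. Unless we say otherwise, all actions are regular. The distinction allows some actions to be held in reserve for catching up.

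A *leader* is an imaginary agent who takes only regular actions. After seeing an outcome, it may replace that outcome by any other outcome of the same action. We call this a *correction*. The real agent, called the *follower*, cannot make corrections.

**Definition.** A problem is *$B$-forgiving*, where $B\ge1$, if there is a *lag* function $\rho(x,y)\in[0,\infty]$ on pairs of states, with $\rho(y,y)=0$, that satisfies the following conditions.

(F1) If $y$ and $y'$ are outcomes of one regular action, then $\rho(x,y')\le\rho(x,y)+B$ for all $x$.

(F2) Suppose that $x\ne y$, that $x$ is not the goal, and that $\rho(x,y)<\infty$. For each regular action $a$ at $y$ there are an action $a'$ at $x$ and a random pair $(x',y')$, called a *move*, such that:

- $x'$ is distributed as the outcome of $a'$;
- either $y'$ is distributed as the outcome of $a$, or the leader waits and $y'=y$;
- $Z=\max\{\rho(x',y')-\rho(x,y),\,-B\}$ satisfies $Z\le B$ and $\mathbb E Z\le-c_x(a')$.

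Thus a correction adds at most $B$ to the lag, and the follower can work the lag off. The algorithm needs to know $B$ and the regular actions, but not $\rho$.

*Example: slippery mazes.* A *maze* in an undirected graph is a finite connected subgraph with a start vertex and a nonempty set of goal vertices. Each nongoal vertex has one unit-cost action for each neighbor. The action moves to that neighbor with probability $1-\eta$, and to a uniformly random neighbor with probability $\eta$, where $0<\eta<1/2$. This is the complete overlap described in [8].

Let $\rho$ be graph distance, with the goals merged, divided by $1-2\eta$. Two outcomes of one action are at distance at most 2. If the leader waits, a step toward it reduces the distance by at least $1-2\eta$ in expectation. Every maze is therefore $B$-forgiving with $B=2/(1-2\eta)$.

*Example: an irreversible supply chain.* A state consists of a period, a stock vector in $\mathbb Z^d$, and one of finitely many demand regimes. The last period leads to the goal. The regime follows an uncontrollable Markov chain, any two rows of which have total variation distance at most $1-\alpha$. The new regime determines a demand in $\{0,\dots,m\}^d$. The stock changes by the order minus the demand, and orders lie in $\{-1,\dots,m+1\}^d$. Costs are arbitrary numbers in $[1,\bar c]$.

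Suppose some optimal policy uses only orders in $\{0,\dots,m\}^d$, and call these regular. For states of the same period with stocks $u$ and $v$, put

$$\rho=\bar c\,\Bigl(\|u-v\|_\infty+\tfrac{m+1}{\alpha}\,\mathbf 1[\text{the regimes differ}]\Bigr).$$

Put $\rho=\infty$ for states of different periods. The follower copies the leader's order and adjusts each coordinate by one toward the leader's stock. The two regimes are coupled maximally.

If the regimes agree, the stock gap falls by one. Otherwise it rises by at most $m$, and the regimes come to agree with probability at least $\alpha$. The problem is therefore $B$-forgiving with $B=2\bar c(m+1)/\alpha$, and $V(r)=O(r^{d+1})$. In general, no later nongoal state of this problem can be reached with certainty.

*The algorithm.* Fix positive integers $T$ and $P$. A *hop* from $i$ to $k$ is a leader who starts at $i$ and is at $k$ with certainty after exactly $T$ actions. If $K$ is its number of corrections, its weight is

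$$\mathbb E\Bigl[\text{cost of its actions}+BK+P^2\,\mathbf 1[K>T/(4B)]\Bigr].$$

The last term is a fine for correcting faster than a follower could keep up. Let $w(i,k)$ be the least weight of a hop from $i$ to $k$, or $\infty$ if there is none. Backward induction over triples (state, steps taken, corrections made) computes $w(i,k)$, using only states within $T$ transitions of $i$. If $k$ is not the goal, then $w(i,k)\ge T$.

A *route* is a sequence $s=i_0,i_1,\dots,i_n$ in which only $i_n$ is the goal. Its weight is $\sum_j w(i_j,i_{j+1})$. Its *corridor* consists of all states within $2T-1$ transitions of one of $i_0,\dots,i_{n-1}$. Table 1 summarizes the algorithm.

**Table 1.** Corridor search

> 1. Start the route at $s$.
> 2. *Extend the route:* While its last state $i$ is not the goal, generate the states within $T$ transitions of $i$, and append a state $k$ that minimizes $w(i,k)+h(k)$.
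> 3. *Expand the corridor:* Expand every nongoal state of the corridor.
> 4. *Solve the corridor:* Give each nonterminal tip $j$ of the explicit graph the terminal cost $h(j)+P$. Compute an optimal policy for this graph, and return its partial solution graph.

Step 4 is a single cost revision step of LAO\*, with pessimistic values at the tips.

*Steering the leader.* We first show that a leader needs few corrections to reach any state that a policy reaches with a probability that is not exponentially small. By convention, the run of a partial policy stays in place once it reaches a state where the policy is undefined.

**Lemma 1.** *Let $\pi$ be a possibly partial policy that uses regular actions. Suppose its run from $i$ is at $k$ after $T$ steps with probability $\mu>0$, where $k$ is the goal or a state in which $\pi$ is defined. Then there is a hop from $i$ to $k$ that uses the actions of $\pi$, whose states are distributed as this run conditioned on ending at $k$, and for which:*

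(1) *$\mathbb E\,e^{\beta K}\le e^{\beta^2T}/\sqrt\mu$ for $0\le\beta\le1/2$;*

(2) *if $T\ge800(B/\varepsilon)^2\ln(1/\mu)$ and $T\ge256B^2\ln P$, then $\mathbb E K\le\varepsilon T/(20B)$ and the expected fine is at most 1.*

**Proof.** Let $u_t(x)$ be the probability that the run is at $k$ at time $T$ if it is at $x$ at time $t$. At such a state, with $u_t(x)>0$, let $p$ be the outcome distribution of $\pi(x)$. Put

$$q_j=p_j\,u_{t+1}(j)/u_t(x),\qquad v=\sum_j(q_j-p_j)_+.$$

The leader takes $\pi(x)$ and keeps an outcome $j$ with probability $\min\{1,q_j/p_j\}$. Otherwise it draws a replacement from $(q-p)_+/v$. The resulting state $J$ has distribution $q$, which is the transition law of the conditioned run. In particular, the leader ends at $k$.

(1) Let $I$ indicate a correction at this step. By Cauchy–Schwarz,

$$\Bigl(\sum_j\sqrt{p_jq_j}\Bigr)^2\le\sum_j\min(p_j,q_j)\sum_j\max(p_j,q_j)=1-v^2.$$

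A replacement always has $p_J<q_J$. Hence, given the past,

$$\mathbb E\bigl[e^{\beta I}\sqrt{p_J/q_J}\,\bigr]\le\sqrt{1-v^2}+(e^\beta-1)v\le\sqrt{1+(e^\beta-1)^2}\le e^{\beta^2}.$$

The last step uses $e^\beta-1\le\sqrt2\,\beta$ for $\beta\le1/2$. The product of the ratios $p_J/q_J$ over all $T$ steps telescopes to $u_0(i)/u_T(k)=\mu$. Multiplying the conditional bounds proves (1).

(2) Let $\beta=\varepsilon/(40B)$, so that $1/\sqrt\mu\le e^{\beta^2T}$. Jensen's inequality and part (1) give $\mathbb E K\le2\beta T=\varepsilon T/(20B)$. Applying part (1) with the exponent $1/(8B)$ gives

$$\Pr\Bigl(K>\frac T{4B}\Bigr)\le\exp\Bigl(\frac T{B^2}\Bigl(-\frac1{32}+\frac1{64}+\frac1{1600}\Bigr)\Bigr)\le e^{-T/(128B^2)}\le P^{-2}.\qquad\square$$

*Following the leader.* The follower need not pass through the states of the route, and new corrections may arrive before it has caught up. The next lemma shows that it nevertheless stays close.

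**Lemma 2.** *In a $B$-forgiving problem:*

(1) *Suppose a leader starts at $y$ and reaches the goal with finite expected action cost $A$, making $K$ corrections. Then some strategy from $x$ has expected cost at most $\rho(x,y)+A+B\,\mathbb E K$. Consequently, $f^*$ differs by at most $B$ between two outcomes of a regular action.*

(2) *For a route with $n$ hops and finite weight $G$, some strategy from $s$ has expected cost at most $G$ and leaves the corridor with probability at most $(G+nT)/P^2$, provided $T\ge256B^2\ln P$.*

**Proof.** (1) We may assume that $\rho(x,y)$ is finite. The follower simulates the leader. When they are together, it takes the leader's action and gives the leader the same outcome. When they are apart, it uses a move from (F2): it executes $a'$, observes $x'$, and draws $y'$ from its conditional distribution given $x'$. Unless the leader waited, the leader then decides whether to correct. If the follower reaches the goal first, the simulation is completed on its own. Each uncorrected outcome of the leader has the right distribution given the past, so the leader's law is unchanged.

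Consider the lag, plus the cost the follower has paid while apart, minus $B$ times the number of corrections so far. By (F1) and (F2), this is a supermartingale until the follower reaches the goal. The lag is nonnegative, so the expected cost paid while apart is at most $\rho(x,y)+B\,\mathbb E K$. In particular, the leader does not wait forever. The expected cost paid while together is at most $A$.

For the consequence, let $x$ and $y$ be outcomes of one regular action, so that $\rho(x,y)\le B$ by (F1). Let the leader follow an optimal regular policy from $y$ without corrections. Then $f^*(x)\le B+f^*(y)$.

(2) Concatenate least-weight hops along the route and apply part (1) with $x=y=s$. The expected cost is at most $G$. The probability that any hop incurs its fine is at most $G/P^2$.

A *separation* begins with a correction made while the agents are together. It ends when they are together again or the follower reaches the goal. Fix one of the leader's $nT$ steps, and consider the separation that begins there, if any. Let $Z_1,\dots,Z_T$ be the variables of (F2) for its first $T$ moves, with missing terms set to $-1$. They lie in $[-B,B]$ and have conditional mean at most $-1$. By Eq. (1),

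$$\Pr\bigl(Z_1+\dots+Z_T\ge-T/2\bigr)\le e^{-T/(8B^2)}\le P^{-2}.$$

Suppose that no hop is fined and that this separation lasts for $T$ moves. The initial step and these moves involve at most $T+1$ consecutive steps of the leader, which belong to at most two hops. They contain at most $T/(2B)$ corrections, which add at most $T/2$ to the lag. The lag starts at zero and stays nonnegative, so $Z_1+\dots+Z_T\ge-T/2$.

Thus, except with probability $(G+nT)/P^2$, every separation has fewer than $T$ moves. While together with the leader, and at the start of a separation, the follower is within $T$ transitions of the origin of a hop. It therefore stays in the corridor. □

*Solution quality and search effort.* The follower uses memory and randomization. Step 4 replaces it by an ordinary partial solution graph.

**Lemma 3.** *Let the problem be $B$-forgiving and let $h$ have error at most $\kappa$. Suppose that*

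$$P\ge\kappa+\frac{8L}{\varepsilon\delta},\qquad T\ge256B^2\ln P.\tag{2}$$

*If $L<T$, or if the route has weight at most $(1+\varepsilon/2)L$, then steps 3 and 4 return an $(\varepsilon,\delta)$-solution. When $L<T$, the corridor around $s$ alone suffices.*

**Proof.** We claim that some strategy has expected cost at most $(1+\varepsilon/2)L$ and leaves the corridor with probability at most $4L/P^2$.

If $L\ge T$, use Lemma 2(2). Every hop but the last weighs at least $T$, so $G+nT\le2G+T\le4L$.

If $L<T$, use an optimal regular policy. The cost so far plus $f^*$ of the current state is a martingale that starts at $L$. By Lemma 2(1), each increment lies in an interval of length $B$. Leaving the corridor takes at least $2T$ actions, over which the martingale must rise by at least $T$. By Eq. (1), this has probability at most $e^{-T/B^2}\le P^{-2}$. The claim follows.

After first leaving the corridor at a state $j$, the strategy pays at least $f^*(j)\ge h(j)$ in expectation. The optimal value in step 4 is therefore at most

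$$(1+\varepsilon/2)L+4L/P\le(1+\varepsilon)L.$$

Let the returned solution have cost $F$ and exit probability $e$. Its value in step 4 is at least $F+(P-\kappa)e$, and $F\ge L$. Hence $F\le(1+\varepsilon)L$ and $e\le\varepsilon L/(P-\kappa)\le\delta$. □

**Theorem 1.** *Let the problem be $B$-forgiving and let $h$ have error at most $\kappa$. Suppose that $P$ and $T$ satisfy Eq. (2) and*

$$T\ge800(B/\varepsilon)^2\ln V(T),\qquad T\ge10(\kappa+1)/\varepsilon.\tag{3}$$

*Then:*

(1) *corridor search terminates after generating at most $(1+2L/T)\,V(2T)$ states;*

(2) *it returns an $(\varepsilon,\delta)$-solution.*

**Proof.** Let $i$ be the current end of the route. Run an optimal regular policy from $i$ for $T$ steps, and let $k$ be its most probable final state. That state has probability at least $1/V(T)$, so Lemma 1(2) applies.

The resulting hop takes only optimal actions. By Lemma 2(1), each correction raises $f^*$ by at most $B$. Summing the Bellman equation over the hop shows that its expected action cost is at most $f^*(i)-f^*(k)+B\,\mathbb E K$. Hence

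$$w(i,k)+f^*(k)\le f^*(i)+2B\,\mathbb E K+1\le f^*(i)+\varepsilon T/10+1.$$

Step 2 selects a state $k'$ with $w(i,k')+h(k')\le w(i,k)+h(k)$. Since $h$ has error at most $\kappa$,

$$w(i,k')+f^*(k')\le f^*(i)+\varepsilon T/5.\tag{4}$$

(1) If $k'$ is not the goal, then $w(i,k')\ge T$, so $f^*$ falls by at least $4T/5$. The route therefore ends after $n\le1+5L/(4T)$ hops. Every generated state is within $2T$ transitions of one of its $n$ nongoal states.

(2) Summing Eq. (4) bounds the weight of the route by

$$L+n\varepsilon T/5\le L+\varepsilon T/5+\varepsilon L/4.$$

If $L\ge T$, this is at most $(1+\varepsilon/2)L$. Lemma 3 applies in either case. □

The algorithm can choose its parameters using $h(s)+\kappa$ as an upper bound on $L$. Taking $h=f^*$ shows that the existence of a small solution does not depend on having a good heuristic.

**Corollary 1.** *Fix $B$ and $\kappa$. In a family of $B$-forgiving problems, an $(\varepsilon,\delta)$-solution of the following size exists. Given a heuristic of error at most $\kappa$, the same bound holds for the number of states that corridor search generates.*

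(1) *If growth is subexponential and $\varepsilon,\delta$ are fixed, the bound is $L^{1+o(1)}$.*

(2) *If $V(r)=O(r^D)$, the bound is $O\bigl((L+T)T^{D-1}\bigr)$, where $T=O\bigl(\varepsilon^{-2}\ln(2/\varepsilon)+\ln(L/\delta)\bigr)$.*

**Proof.** In case (1), Eq. (3) holds for every $T$ above a constant. We may thus take $T=O(\log L)$, which gives $V(2T)=L^{o(1)}$. In case (2), $\ln V(T)=O(\ln T)$, so a value of $T$ of the stated order satisfies Eqs. (2) and (3). □

In a slippery maze, LAO\* must expand every nongoal state that can be reached before a goal, whatever its heuristic. For any such maze in the plane grid, with $\eta,\varepsilon,\delta,\kappa$ fixed, corridor search generates $O(L\log L)$ states.

## 4. Extensions

### 4.1. Recognizing problems with small solutions

A particular problem may have a small solution even though its state space grows exponentially. We now show that a corridor captures such a solution, with a polynomial loss in size.

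Suppose the problem is given explicitly. Compute $f^*$ by linear programming and use it as the heuristic. Replace step 2 by Dijkstra's algorithm on the weights $w$, so that the route has least weight. If $L<T$, use the corridor around $s$ alone.

**Theorem 2.** *Suppose a $B$-forgiving problem has an $(\varepsilon/20,\varepsilon/20)$-solution of size at most $N$ that uses only regular actions. Let*

$$P=\Bigl\lceil\frac{8L}{\varepsilon\delta}\Bigr\rceil,\qquad T=\Bigl\lceil\max\Bigl\{800\frac{B^2}{\varepsilon^2}\ln\frac{60NL}{\varepsilon},\ 256B^2\ln P\Bigr\}\Bigr\rceil.$$

*Then:*

(1) *the modified algorithm returns an $(\varepsilon,\delta)$-solution, in time polynomial in $T$ and the length of the input;*

(2) *if every state has at most $b\ge2$ successors, this solution has size $\bigl(NL/(\varepsilon\delta)\bigr)^{O((B/\varepsilon)^2\log b)}$.*

**Proof.** (1) All weights can be computed by backward induction, and step 4 by linear programming, within the stated time. By Lemma 3, it remains to show that a route of weight at most $(1+\varepsilon/2)L$ exists when $L\ge T$.

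Put $\zeta=\varepsilon/20$. Run the assumed solution until it reaches a tip, and divide the run into blocks of $T$ steps. The expected number of blocks is at most $(1+\zeta)L/T+1\le3L/T$.

Call a block *rare* if its final state has probability less than $\zeta/(3NL)$ given its initial state. Given the past, a block is rare with probability at most $\zeta/(3L)$. Hence, with probability at least $1-2\zeta$, the run has no rare block and ends at the goal. The endpoints of its blocks then form a route.

Consider a block of such a run, from $i$ to $k$. By Lemma 1(2), $w(i,k)$ exceeds the expected cost of the block, conditioned on its endpoints, by at most $\zeta T+1\le2\zeta T$. The expected sum of these conditional costs over all blocks is at most $(1+\zeta)L$. Some route therefore has weight at most

$$\frac{(1+\zeta)L+6\zeta L}{1-2\zeta}\le(1+10\zeta)L=(1+\varepsilon/2)L.$$

(2) The corridor has at most $1+2L/T$ centers, and $V(2T)\le(b+1)^{2T}$. □

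The cost and exit probability of the output can be computed exactly. If the output is not an $(\varepsilon,\delta)$-solution, this certifies that no solution of the assumed kind and size exists. For forgiving problems, we thus obtain an approximate test of the kind requested in [8].

### 4.2. Less accurate heuristics

By Lemma 2(1), any sequence of hops from $i$ to the goal weighs at least $f^*(i)$. An admissible heuristic for the original problem is therefore admissible for the weights $w$, and A\* can use it to find a least-weight route. That route weighs no more than the one found in Theorem 1 with $h=f^*$.

Consequently, for $L\ge T$, the bounds on the quality and size of the solution hold without the second condition of Eq. (3). The heuristic error enters only through $\ln P$. The bound on generated states is lost, since A\* may search widely for the route.

## 5. Limits on performance

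The lower bounds in this section concern the size of the solution itself. They apply to every algorithm that returns a partial solution graph, even with a perfect heuristic.

*Exponential growth.* For an infinite connected graph $\Gamma$ of maximum degree $\Delta$, let $V_\Gamma(r)$ be the largest size of a ball of radius $r$. This function is submultiplicative, so

$$\gamma=\lim_{r\to\infty}\frac{\ln V_\Gamma(r)}r=\inf_{r\ge1}\frac{\ln V_\Gamma(r)}r$$

exists. Overlap is complete in all slippery mazes, but their worst-case behavior depends on whether $\gamma$ is zero.

**Theorem 3.** *Fix $\Gamma$ and a slip probability $0<\eta<1/2$.*

(1) *If $\gamma=0$, then for fixed $\varepsilon$ and $\delta$, every maze in $\Gamma$ has an $(\varepsilon,\delta)$-solution of size $L^{1+o(1)}$.*

(2) *If $\gamma>0$, there are $\varepsilon>0$ and mazes in $\Gamma$ with arbitrarily large $L$ in which every $(\varepsilon,1/2)$-solution has size $2^{\Omega(L)}$.*

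**Proof.** Part (1) follows from Corollary 1.

(2) For every $r$, some sphere of radius at most $r$ has at least $e^{\gamma r}/(r+1)$ vertices. Degrees are bounded, so there are arbitrarily large $\ell$ for which a sphere of radius $\ell$ has at least $e^{\gamma\ell/2}$ vertices. Take a breadth-first tree whose leaves are this sphere.

We extract a symmetric subtree by a counting argument of the kind used by Pach, Solymosi and Tardos [17]. Call a set $S$ of depths a *signature* of a vertex if the vertex roots a subtree, with all leaves at depth $\ell$, whose nonleaf vertices have two children at depths in $S$ and one child otherwise.

The number of leaves below a vertex is at most $\sum_S\Delta^{|S|}$, summed over its signatures. This follows by induction. A signature of exactly one child is also a signature of the parent. A signature $S$ shared by several children contributes at most $\Delta^{|S|+1}$ to their total, and adding the parent's depth to $S$ gives a signature of the parent.

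Signatures with at most $a\ell$ elements contribute at most $(e\Delta/a)^{a\ell}$. For a small constant $a>0$, this is less than $e^{\gamma\ell/2}$. The root therefore has a signature with more than $a\ell$ elements. Let the corresponding subtree be the maze, with its root as the start and its leaves as goals. Then $\ell\le L\le\ell/(1-2\eta)$.

By symmetry, $f^*$ depends only on depth. It falls by at least 1 from each depth to the next. An upward action is thus worse than an optimal action by at least $2(1-\eta)\ge1$. If $U$ counts the upward actions taken by an $(\varepsilon,1/2)$-solution, then $\mathbb E U\le\varepsilon L$. With probability at least $1/4$, the run reaches a goal with $U\le4\varepsilon L$.

Fix a vertex $v$ at depth $\ell-1$. The path to $v$ passes at least $a\ell-1$ branching vertices. On its first visit to one of them, the run either stops at a tip or, with probability at least $\eta/3$, enters the wrong child. While it then takes downward actions, each step goes up with probability at most $1/4$. By the gambler's ruin formula, it returns without an upward action with probability at most $1/3$.

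Thus, with conditional probability at least $2\eta/9$, the run either takes an upward action before reaching the next branching vertex on the path (or $v$), or never gets there. Multiplying over the branching vertices gives

$$\mathbb E\bigl[2^{-U}\mathbf 1[\text{the run visits }v]\bigr]\le(1-\eta/9)^{a\ell-1}.$$

Every run that reaches a goal visits a vertex of the solution at depth $\ell-1$. The number of these vertices is therefore at least

$$\tfrac14\,2^{-4\varepsilon L}(1-\eta/9)^{-(a\ell-1)},$$

which is $2^{\Omega(L)}$ for small enough $\varepsilon$. □

*Polynomial growth.* Both terms of $T$ in Corollary 1(2) are needed.

**Theorem 4.** *Fix an integer $D\ge2$. For every sufficiently small $\varepsilon$ and every $L_0\ge\varepsilon^{-2}$, each of the following holds for some 4-forgiving problem with $V(r)=O(r^D)$ and $L=\Theta(L_0)$. The implied constants depend only on $D$.*

(1) *Every partial solution with exit probability at most $1/2$ has size $\Omega(L\log^{D-1}L)$.*

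(2) *Every $(\varepsilon,1/2)$-solution has size $\Omega\bigl(L\,\varepsilon^{-2(D-1)}/\log^{4D-3}(1/\varepsilon)\bigr)$.*

**Proof.** (1) Take the maze $\{0,\dots,n\}^D$ with $n=\lceil L_0\rceil$ and $\eta=1/4$. Start at the origin, with goals on the face $x_1=n$. Then $n\le L\le2n$. Every action reaches each neighbor with probability at least $p=1/(8D)$. Let $r=\Theta(\log n)$ be the largest integer with $p^r\ge n^{-1/2}$.

Consider the slices $x_1=3rj$ for $1\le j\le J=\lfloor n/(3r)\rfloor-1$. Call a slice *full* if it has a cell whose ball of radius $r$ consists of nontip states of the solution. On first reaching a slice that is not full, the run exits within $r$ steps with probability at least $n^{-1/2}$. These steps precede its arrival at the next slice.

If half the slices were not full, the goal would be reached with probability at most $(1-n^{-1/2})^{J/2}<1/2$. So at least half are full. They supply disjoint balls of $\Omega(r^D)$ states each, for a total of $\Omega(nr^{D-1})$.

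(2) Let $M$ be even, and put $m=M^2-1$ and $k=\lfloor(2D-3)\log_2M\rfloor$. Choose $M$ as large as possible subject to $4096\,k(k+1)M\varepsilon\le1$. Then $M=\Theta\bigl(1/(\varepsilon\log^2(1/\varepsilon))\bigr)$.

A *room* has states $(t,z)$ with $0\le t\le m$ and $z\in\mathbb Z_M$, and is entered at $(0,0)$. All actions cost 1. Two *adjustments* change $z$ by $\pm1$ and keep $t$ fixed. For $t<m$, *advancing* increases $t$ and adds a fair random bit to $z$. For $t=m$, advancing leaves the room.

A *round* is a complete binary tree of rooms of depth $k$. The agent passes to the left child if it leaves a room with $0\le z<M/2$, and to the right child otherwise. Every leaf room leads to the start of the next round, and the last round leads to the goal. A round takes $(k+1)M^2\le\varepsilon^{-2}$ advances, so we can choose the number of rounds to make $L=\Theta(L_0)$.

Let the lag be the cyclic distance between states with the same room and the same $t$, and infinite otherwise. The problem is then 1-forgiving, and hence 4-forgiving. For $r\le M^2$, a ball of radius $r$ meets at most three rooms and has $O(r^2)$ states. For $r>M^2$, it meets at most $3r/M^2$ levels of rooms, each with at most $2^kM^3\le M^{2D}$ states. Thus $V(r)=O(r^D)$.

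The cost of a partial solution is $L$ plus its expected number of adjustments. Fix an $(\varepsilon,1/2)$-solution, and continue its run after an exit by advancing only. In at least half the rounds, the expected number of adjustments is at most

$$2\varepsilon(k+1)M^2\le M/(2048k).$$

Fix such a round. We show that the solution uses many of its leaf rooms, and many states in each.

Let the *free leaf* be the leaf that the random bits would select without adjustments. The sum of $m$ bits is symmetric under $z\mapsto m-z$, which exchanges the two halves of $\mathbb Z_M$. The free leaf is therefore uniform. The binomial distribution is unimodal with largest probability at most $1/M$, so each residue modulo $M$ has probability at most $2/M$.

Put $u=M/(128k)$. The actual leaf can differ from the free leaf only if there are more than $u$ adjustments, or if one of the $k$ sums lies within distance $u$ of the opposite half. These events have total probability at most $1/16+k\cdot4u\cdot2/M=1/8$.

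Call a leaf room *good* if the solution, started at its entrance, crosses it without exiting with probability at least $1/8$ and makes at most $M$ adjustments there in expectation. The probability of crossing, without exiting, a leaf that fails the first condition is at most $1/8$. The probability of entering, before any exit, a leaf that fails the second is also at most $1/8$, by the bound on adjustments. Hence the free leaf is good with probability at least $1/2-3/8$. There are at least $2^k/8$ good leaves.

In a good leaf, let $Y_t$ be the value of $z$ when the agent advances from layer $t<m$. Let $Y'_t$ come from an independent run. For $x\in\{0,\dots,M-1\}$, put $\psi(x)=x(M-x)/M$, and apply $\psi$ to the difference of the two runs modulo $M$. It starts at zero and never exceeds $M/4$. An adjustment changes it by at most 1. A simultaneous advance changes it in expectation by $\tfrac12(\mathbf 1[Y_t=Y'_t]-1/M)$. Therefore

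$$\sum_{t,z}\Pr(Y_t=z)^2=\sum_t\Pr(Y_t=Y'_t)\le\frac M2+\frac mM+4M\le6M.$$

The sum of $\Pr(Y_t=z)$ over the solution's states in this room is at least $m/8$. By Cauchy–Schwarz, there are at least $(m/8)^2/(6M)=\Omega(M^3)$ such states.

The round thus contributes $\Omega(2^kM^3)=\Omega(M^{2D})$ states. Summing over half the rounds gives $\Omega(LM^{2D-2}/k)$, as claimed. □

Taking $\varepsilon=L_0^{-1/2}$ in part (2) shows that an optimal policy can need $L^{D-o(1)}$ states even when it is truncated with exit probability $1/2$. The solutions of Corollary 1 therefore cannot, in general, be obtained by pruning an optimal policy.

*Problems that are not covered.* Slow growth alone does not give small solutions. Take a binary tree of depth $k$ in which fair coins decide all forks, there are no choices, and every edge is a path of $\lceil2^{k/(D-1)}\rceil$ steps. Its growth is $O(r^D)$. A solution with exit probability at most $1/2$ must contain half the final paths, which amounts to $L^{D-o(1)}$ states.

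Forgiveness with constant $B$ also excludes catastrophes, by Lemma 2(1). In particular, our nearly linear bounds do not cover the race track of [8] when a crash sends the car back across a long track. Nor do they cover discounted problems through the usual conversion, in which every action may lead to the goal. Finally, the constants in Theorem 1 are large, and we make no claim about the practical speed of the algorithm.

## 6. Conclusion

We have shown that, for forgiving stochastic shortest-path problems, the growth of the state space governs the worst-case size of a near-optimal solution graph. Under subexponential growth, a fixed tolerance for error and for leaving the graph reduces the solution to nearly the size of a path. A heuristic of bounded additive error reduces the whole explicit graph to the same size. Under exponential growth, exponentially many states can be necessary even with a perfect heuristic. Both cases occur when the outcomes of different actions overlap completely, so overlap by itself does not determine whether small partial solutions exist.
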